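\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ts}{\tilde s}
\newcommand{\ty}{\tilde y}

\title{\bf How Long Does Quantized Finite-Time Coordination Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we bound the running time of finite-time quantized coordination (FTQC), the integer averaging protocol that replaces the server in a family of distributed learning algorithms. Its existing analysis gives a time that is exponential in the number $N$ of agents and at least linear in the range $K$ of the inputs. We analyze the protocol as it is used, with its deterministic and biased rounding. On every strongly connected digraph, all values come within two quantization steps of each other in $1/\gamma$ rounds, where $\gamma$ is the spectral gap, up to a factor polynomial in $\log(KN)$ and in the skewness of the stationary distribution. Coming within one step, as the usual stopping rule demands, costs in addition the hitting time of a single random walk, which is at least $N-1$. This cost is attained on every digraph. On every undirected graph with lazy routing, the hitting time is the worst-case termination time up to logarithms. Changing the stopping threshold from one to two therefore reduces the coordination time on regular expanders from $\Omega(N)$ to polylogarithmic, and likewise reduces the tracking error caused by drift in online learning.
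\end{abstract}

\section{Introduction}

Agents that learn a common model without a server must average their local updates over the network, often through one-way links of limited capacity. Bastianello, Rikos and Johansson \cite{BRJ} proposed to do this in online learning with FTQC, a protocol that goes back to \cite{RH,RHJ}. Each agent splits an integer into nearly equal pieces, keeps one, and sends the others to random out-neighbors. A periodic vote stops the process once all pieces are within one unit of each other. The protocol also serves as the inner loop of recent accelerated and ADMM methods \cite{Wu,Han}.

The tracking bound of \cite{BRJ} counts each call to FTQC as one time step. In an online problem, however, the optimum keeps moving while the agents communicate. Whether FTQC can replace a server thus depends on how many rounds a call takes. The closest earlier result is \cite[Theorem~1]{RHJ}. Its proof bounds from below the probability that a piece reaches a given agent by $(1+d_{\max})^{-(N-1)}$, where $d_{\max}$ is the largest out-degree, and removes the initial error one unit at a time. Even with a better random walk estimate, this leaves a time exponential in the number of bits of the inputs. The simulations in \cite{RHJ} are much faster.

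Our contributions are as follows.
\begin{enumerate}
\item We prove that FTQC reduces the range of the pieces to two in spectral time on directed networks (Theorem~\ref{th:main}). The main tool, Lemma~\ref{lem:smooth}, replaces the integer state by a nearby real-valued state whose energy is controlled by what the protocol dissipates.
\item We show that the last unit of range is governed by the hitting time (Theorems~\ref{th:main} and~\ref{th:rev}, Proposition~\ref{pr:lower}). The extra delay arises only when the average is close to an integer.
\item We obtain tracking bounds that charge for every round, and show that a stopping threshold of two removes an error term of order at least $N$ (Proposition~\ref{pr:track}).
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:alg} describes the protocol. Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:lower} gives lower bounds and the application to learning.

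\paragraph{Notation}
We write $x_+=\max\{x,0\}$ and $\norm{\cdot}$ for the Euclidean norm. Logarithms are natural. The letter $C$ denotes absolute constants, which may differ between occurrences.

\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ agents, and agent $i$ has $d_i$ out-neighbors other than itself. A piece leaving $i$ is sent to $j$ with probability $P_{ij}$.

\begin{assumption}[Network]\label{as:net}
The digraph is strongly connected, and the agents know an upper bound $D$ on its diameter. The stochastic matrix $P$ is supported on the edges and the diagonal, and $P_{ij}\ge 1/(2d_i)$ for every out-neighbor $j\neq i$ of $i$.
\end{assumption}

This assumption holds throughout. It covers the choice $1/d_i$ of \cite{BRJ}, the choice $1/(d_i+1)$ of \cite{RHJ}, and the lazy choice $1/(2d_i)$. The chain $P$ may be periodic.

Let $\pi$ be the stationary distribution of $P$, and let $H_j\ge0$ be the first time a walk with matrix $P$ is at $j$. Put $\mathcal E(g)=\frac12\sum_{i,j}\pi_iP_{ij}(g_j-g_i)^2$. The spectral gap, the hitting time and the skewness are
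\[
\gamma=\min_{g\text{ nonconstant}}\frac{\mathcal E(g)}{\operatorname{Var}_\pi(g)},\qquad
\thit=\max_{i,j}\E_iH_j,\qquad
\kappa=\frac{\pi_{\max}}{\pi_{\min}} .
\]
For doubly stochastic $P$ we have $\kappa=1$. We will use
\begin{equation}\label{eq:basic}
\frac1\kappa\le\sum_i(P^t)_{ij}\le\kappa,\qquad
\frac12\le\frac1\gamma\le4\kappa N^3,\qquad
\max\{N,\kappa\}\le\frac1{\pi_{\min}}\le\thit+1 .
\end{equation}
The first follows from $\pi P^t=\pi$. The upper bound on $1/\gamma$ follows from Cauchy--Schwarz along a path joining the extremes of $g$. The last holds because $1/\pi_j$ is the mean return time to $j$.

Agent $i$ has a real input $x_i$ and quantizes it to $q_i=\lfloor x_i/\Delta\rfloor$. Let $\mu$ be the mean of the $q_i$, and let $K\ge2$ bound $\max_iq_i-\min_iq_i$. We ask how many rounds FTQC needs on these inputs.

\section{Algorithm}\label{sec:alg}

\subsection{Challenges}

\paragraph{(i) Biased rounding}
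An agent always keeps its largest piece, so rounding errors do not have mean zero. Moreover, a piece can cross between agents whose values differ by one without changing anything. A spectral argument that treats rounding as a bounded error in each round therefore stalls at deviations of order $\gamma^{-1/2}$.

\paragraph{(ii) Dependence}
A walk that is independent of a gently sloping profile will travel far enough to detect the slope. In FTQC the profile is produced by the walks themselves, and could in principle adapt to them.

\subsection{Algorithm}

We use the synchronous form of \cite[Algorithm~2]{BRJ}, with a stopping threshold $\theta$. The original protocol has $\theta=1$.

\begin{quote}
\textbf{FTQC with threshold $\theta\in\{1,2\}$.} Agent $i$ starts with two pieces of value $q_i$. In every round:
\begin{enumerate}
\item It keeps one largest piece and routes each other piece independently according to row $i$ of $P$.
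\item It pools the kept piece with those received, and splits their sum into the same number of integer pieces, differing by at most one.
\end{enumerate}
Every $D$ rounds the agents record their largest and smallest pieces, and flood the maximum and minimum during the next $D$ rounds. If these differ by at most $\theta$, all agents stop and output $\Delta$ times the minimum.
\end{quote}

The variant in \cite{RHJ} keeps a smallest piece, and its dynamics are the same after a change of sign. Let $R(t)$ be the range of all $2N$ pieces after round $t$. It is nonincreasing. Define
\[
T_\theta=\min\{t:R(t)\le\theta\}.
\]
The protocol stops between rounds $T_\theta$ and $T_\theta+2D$. Its output is within $(\theta+1)\Delta$ of the mean of the $x_i$.

Let $s_i(t)$ be the piece that agent $i$ keeps after round $t$. We call the other $N$ pieces \emph{tokens}. Token $a$ has position $X_a(t)$ and value $y_a(t)$, with $X_a(0)=a$. At each split we match outgoing pieces to incoming tokens in increasing order of value. This naming does not affect the protocol, and $X_1,\dots,X_N$ are independent walks with matrix $P$. The split is the only one that preserves the sum and restores
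\begin{equation}\label{eq:inv}
y_a(t)\in\{s_i(t)-1,\,s_i(t)\}\qquad\text{for } i=X_a(t).
\end{equation}
Hence the \emph{reflection} $(y,s)\mapsto(-y,1-s)$ preserves the dynamics.

For an integer level $h$, write $\ty=\max\{y,h\}$, $\ts=\max\{s,h\}$ and $\phi(x)=(x-h+1)_+^2$. We account for the bias by shifting the kept pieces by one half:
\[
\Phi_h=\sum_a\phi(y_a)+\sum_i\phi(s_i-\tfrac12),\qquad
V=\sum_a(y_a-\mu+\tfrac14)^2+\sum_i(s_i-\mu-\tfrac14)^2 .
\]
Thus $V$ is the sum of squared deviations of the numbers $y_a$ and $s_i-\frac12$ from their mean. If no piece is below $h$, then $\Phi_h-V$ is constant in time.

\begin{lemma}[Dissipation]\label{lem:diss}
In every round, the squared changes of all the $\ty_a$ and $\ts_i$ sum to at most four times the decrease of $\Phi_h$. In particular, $\Phi_h$ and $V$ are nonincreasing.
\end{lemma}

\begin{proof}
Consider one split $(s,y_a)\mapsto(s',y'_a)$. Let $\chi(x)=\phi(x)-(\phi(s')-\phi(s'-1))x$. Since the sum is preserved, the decrease of $\Phi_h$ at this agent is
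\[
d=\bigl[\chi(s-\tfrac12)-\chi(s'-\tfrac12)\bigr]+\sum_a\bigl[\chi(y_a)-\chi(y'_a)\bigr].
\]
The function $\chi$ is convex and $\chi(s'-1)=\chi(s')$, so every bracket is nonnegative. If $s'<h$ then $\chi=\phi$. If $s'\ge h$ then $\chi(x)=(x-s'+\frac12)^2$ plus a constant for $x\ge h-1$.

Suppose $s'\le h$. All new truncated values equal $h$, and these formulas give $d\ge(\ts-h)^2+\sum_a(\ty_a-h)^2$.

Suppose $s'>h$, and let $\hat y_a$ be the projection of $y_a$ onto $[s'-1,s']$. By the formula for $\chi$ and convexity, the first bracket is at least $\max\{(\ts-s')^2,|s-s'|\}$. The bracket of token $a$ is at least $\max\{(\ty_a-\hat y_a)^2,|y_a-\hat y_a|\}$. Because the matching preserves order, the numbers $y'_a-\hat y_a\in\{-1,0,1\}$ do not take both signs. Therefore
\[
\sum_a(y'_a-\hat y_a)^2=\Bigl|\sum_a(y_a-\hat y_a)+s-s'\Bigr|\le d .
\]
The claim follows from $(y'_a-\ty_a)^2\le2(y'_a-\hat y_a)^2+2(\hat y_a-\ty_a)^2$.
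\end{proof}

For the pieces $x$ pooled in one split, let $p^+=\sum(x-h)_+$ and $p^-=\sum(h-x)_+$. The split reduces both sums by $\min\{p^+,p^-\}$. We call this its number of \emph{cancellations at level $h$}.

\begin{lemma}[Cancellation]\label{lem:canc}
If a kept piece falls from above $h$ to at most $h$, the split has a cancellation. The number of tokens that rise from below $h$ to at least $h$ is at most the number of cancellations.
\end{lemma}

\begin{proof}
In the first case $p^-\ge p^+\ge1$. For the second, suppose $z$ tokens arrive. At most $\min\{z,p^-\}$ arrive below $h$, and exactly $\min\{z,(p^--p^+)_+\}$ leave below $h$. The matching gives these values to the lowest incoming tokens.
\end{proof}

\subsection{Alternative approaches}

\paragraph{Quantized gossip}
Pairwise integer averaging on undirected graphs \cite{KBS} has been analyzed through meeting times of random walks \cite{ZM,EB}. Theorem~\ref{th:rev} uses a tool familiar from that literature, the potential of Coppersmith, Tetali and Winkler \cite{CTW}. We combine it with a backward martingale to obtain polylogarithmic dependence on $K$.

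\paragraph{Load balancing}
With arbitrary rounding, the range guaranteed in spectral time by \cite{RSW} grows with $1/\gamma$. With unbiased random rounding on matchings of an undirected graph, the range becomes constant on regular graphs \cite{SS}, and at most three on general graphs \cite{B+}. Those proofs rely on the rounding being unbiased, which fails for FTQC.

\section{Convergence Analysis}\label{sec:conv}

Fix $\varepsilon\in(0,1/2]$ and put $\ell=\log(KN/\varepsilon)$.

\begin{theorem}[Directed networks]\label{th:main}
Each of the following holds with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(a)] $T_2\le(\kappa\ell)^C/\gamma$.
\item[(b)] $T_1\le(\kappa\ell)^C/\gamma+C\,\thit\,\ell$.
\item[(c)] $T_1\le(\kappa\ell)^C/(\gamma\delta)$, if $\mu$ is at distance $\delta>0$ from the integers.
\end{enumerate}
\end{theorem}

We use the following conventions until the end of its proof. Let $L=\lceil C_1\kappa\ell\rceil$, where $C_1$ is a large absolute constant. Write $F\lesssim G$ for $F\le L^CG$, with $C$ independent of $C_1$. The whole argument uses $\lesssim N/\gamma$ rounds. By \eqref{eq:basic}, this is less than $e^L$ when $C_1$ is large.

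\subsection{Regularity of the walks}

\begin{lemma}\label{lem:reg}
Let $Z=100L$. There is an integer $W\lesssim1$ such that the following event $\Omega$ has probability at least $1-e^{-90L}$. For every agent $j$ and every $t\le e^L$, at most $Z$ tokens are at $j$ at time $t$, and some token is at $j$ during $[t,t+W)$.
\end{lemma}

\begin{proof}
The number of tokens at $j$ is a sum of independent indicators with mean at most $\kappa\le L$. It exceeds $Z$ with probability at most $e^{-98L}$.

Set $\lambda^{-1}=256\kappa(100\kappa L)^4$ and $g_i=\E_i(1-\lambda)^{H_j}$. Then $g_j=1$, and $g=(1-\lambda)Pg$ away from $j$. Hence
\[
\mathcal E(g)=\langle g-1,(I-P)g\rangle_\pi
=\frac{\lambda}{1-\lambda}\sum_i\pi_ig_i(1-g_i)\le2\lambda\pi_{\max}\norm{g}_1 .
\]
Also $\Prob_i(H_j<W')\ge g_i-e^{-2L}$ for $W'=\lceil2L/\lambda\rceil$. Put $W=400LW'$.

If $\min g\ge1/2$, a given token avoids $j$ for $W$ consecutive times with probability at most $(3/4)^{400L}$.

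Otherwise let $k\le2\norm g_1$ count the entries of $g$ that are at least $1/2$. Two consecutive values among the $k+1$ largest differ by at least $1/(2k)$. The set above this gap has at most $k$ agents, and one of them, say $i$, has an out-neighbor outside it. A step from $i$ leaves the set with probability at least $\max\{1,d_i-k+1\}/(2d_i)\ge1/(2k)$. Thus $\mathcal E(g)\ge\pi_{\min}/(16k^3)$, which forces $\norm g_1\ge100\kappa L$. By independence and \eqref{eq:basic}, all tokens avoid $j$ during $[t,t+W')$ with probability at most
\[
\exp\Bigl(-\kappa^{-1}\sum_i\Prob_i(H_j<W')\Bigr)\le e^{-99L}.
\]
A union bound over $j$ and $t$ completes the proof.
\end{proof}

We now work on windows of consecutive rounds, renumbered from $0$. Expectations are conditional on the history up to the start of the window. The random quantities to which we apply $\Omega$ are all at most $e^{20L}$. An inequality valid on $\Omega$ can therefore be used under an expectation at the price of an additive error. We write $\xi$ for any such nonnegative error, whose unconditional mean is at most $e^{-10L}$.

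\subsection{Removing the quantization}

Fix a level $h$ and a window $[0,M]$ with $M>W$. Let $Q$ be the sum of the squared changes of all the $\ty_a$ and $\ts_i$ in the window, and let $B=\min\{N,4\Phi_h(0)\}$. By Lemma~\ref{lem:diss},
\begin{equation}\label{eq:Q}
Q\le4\bigl(\Phi_h(0)-\Phi_h(M)\bigr).
\end{equation}
At any time in the window, at most $B$ tokens and at most $B$ kept pieces exceed $h$. For an integer $c\ge h$, put $I(c)=[\max\{c-1,h\},c]$. By \eqref{eq:inv}, a token at $i$ has $\ty_a\in I(\ts_i)$.

\begin{lemma}[A smooth profile]\label{lem:smooth}
There are random real numbers $f_i(t)\in I(\ts_i(t))$ such that
\[
F:=\sum_{t=W}^{M-1}\sum_{i,j}P_{ij}\bigl(f_j(t+1)-f_i(t)\bigr)^2
\qquad\text{satisfies}\qquad \E F\lesssim\E Q+B+\xi .
\]
\end{lemma}

The bound has no term proportional to $M$, so rounding is not charged once per round. We construct $f$ by a backward recursion between two obstacles, as in optimal stopping games. We then handle dependence by the standard device of mixing supermartingales according to description length. This is affordable because an integer trajectory with small $Q$ has a short description.

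\begin{proof}
If $B=0$, take $f\equiv h$. Otherwise $B\ge1$.

\emph{Step 1: a profile for every candidate.} A candidate is a deterministic integer array $c=(c_i(t))_{0\le t\le M}$ with entries at least $h$ and $c(0)=\ts(0)$. Put $|c|=\sum_{i,t}|c_i(t+1)-c_i(t)|$, and let $\psi$ be the projection onto $[-2,2]$.

Let $f^c_i(M)$ be the left endpoint of $I(c_i(M))$. Given $f^c(t+1)$, consider the continuous nonincreasing function
\[
x\mapsto\sum_jP_{ij}\psi(f^c_j(t+1)-x)\qquad\text{on } I(c_i(t)).
\]
Let $f_i^c(t)$ be a zero of it if there is one, the left endpoint if it is negative throughout, and the right endpoint otherwise. In all cases
\begin{equation}\label{eq:vi}
\bigl(v-f^c_i(t)\bigr)\sum_jP_{ij}\psi\bigl(f^c_j(t+1)-f^c_i(t)\bigr)\le0
\qquad\text{for all } v\in I(c_i(t)).
\end{equation}
Put $w^c_i(t)=\sum_jP_{ij}\psi(f^c_j(t+1)-f^c_i(t))^2$.

\emph{Step 2: testing a fixed candidate.} Fix $c$ and a shift $u\in\{0,\dots,W-1\}$. For $t\le M-u$, let $v_a(t)$ be the projection of $\ty_a(t)$ onto $I(c_{X_a(t)}(t+u))$. It is an integer determined by time $t$. Define
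\begin{align*}
r_a(t)&=v_a(t)-f^c_{X_a(t)}(t+u)\in[-1,1],\\
\eta_a(t)&=\psi\bigl(f^c_{X_a(t+1)}(t+u+1)-f^c_{X_a(t)}(t+u)\bigr),\\
U_a(t)&=\eta_a(t)^2-2r_a(t)\eta_a(t),
\end{align*}
the last two for $t<M-u$. We claim that
\begin{equation}\label{eq:tel}
U_a(t)\le r_a(t+1)^2-r_a(t)^2+9\bigl(v_a(t+1)-v_a(t)\bigr)^2 .
\end{equation}
Let $k=v_a(t+1)-v_a(t)$, and note that $U_a(t)+r_a(t)^2=(r_a(t)-\eta_a(t))^2$. If the argument of $\psi$ lies in $[-2,2]$, this square equals $(r_a(t+1)-k)^2$. That is at most $r_a(t+1)^2+3k^2$, because $k$ is an integer. If the argument lies outside $[-2,2]$, then $k\ne0$ and the square is at most $9$. This proves \eqref{eq:tel}.

Condition on time $t$ and write $w=w^c_{X_a(t)}(t+u)$. By \eqref{eq:vi}, $U_a(t)$ has mean at least $w$. Since $|U_a(t)|\le4|\eta_a(t)|\le8$, its second moment is at most $16w$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ shows that $e^{-U_a(t)/32}$ has mean at most $e^{-w/64}$. The tokens move independently, so
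\[
\E e^{Y^c}\le1,\qquad
Y^c:=\sum_{t<M-u}\sum_a\Bigl(\frac{w^c_{X_a(t)}(t+u)}{64}-\frac{U_a(t)}{32}\Bigr).
\]

\emph{Step 3: selecting the true trajectory.} With $x=1/(3NM)$,
\[
\sum_cx^{|c|}\le\Bigl(\frac{1+x}{1-x}\Bigr)^{NM}\le e .
\]
Thus $\E\sum_cx^{|c|}e^{Y^c}\le e$. Keep only the term $c=\ts$, for which $|c|\le Q$, and apply Jensen's inequality. This gives
\begin{equation}\label{eq:occam}
\E Y^{\ts}\le1+\log(3NM)\,\E Q .
\end{equation}
From now on take $c=\ts$, $f=f^{\ts}$ and $w=w^{\ts}$.

For $i=X_a(t)$ we have $|v_a(t)-\ty_a(t)|\le|\ts_i(t+u)-\ts_i(t)|$. On $\Omega$, Cauchy--Schwarz then gives
\[
\sum_{a,t}\bigl(v_a(t+1)-v_a(t)\bigr)^2\le3Q+6ZW^2Q .
\]
Also $r_a(M-u)=0$ unless $y_a(M-u)>h$. Summing \eqref{eq:tel} yields $\sum_{a,t}U_a(t)\lesssim Q+B$ on $\Omega$. By \eqref{eq:occam},
\[
\E\sum_{t<M-u}\sum_aw_{X_a(t)}(t+u)\lesssim\E Q+B+\xi .
\]
On $\Omega$, for each $t'\in[W,M)$ and each $i$, some token is at $i$ at a time $t\in(t'-W,t']$. Summing over $u$ therefore gives
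\begin{equation}\label{eq:small}
\E\sum_{t'=W}^{M-1}\sum_iw_i(t')\lesssim\E Q+B+\xi .
\end{equation}

\emph{Step 4: large increments.} Since $f-\ts\in[-1,0]$ and $\ts$ is an integer, an increment with $|f_j(t'+1)-f_i(t')|>2$ is at most $3(|\ts_j(t'+1)-\ts_i(t')|-1)_+$ in absolute value. In view of \eqref{eq:small}, it remains to bound
\[
F'=\sum_{t'=W}^{M-1}\sum_{i,j}P_{ij}\bigl(|\ts_j(t'+1)-\ts_i(t')|-1\bigr)_+^2 .
\]
Put $J_i(t)=\sum_jP_{ij}(|\ts_j(t)-\ts_i(t)|-1)_+^2$. In each term of $F'$, replace both times by a time $t\in(t'-W,t']$ at which $i$ holds a token. Using Cauchy--Schwarz and $\sum_iP_{ij}\le\kappa$, we obtain on $\Omega$
\[
F'\le3W\sum_{t<M}\sum_aJ_{X_a(t)}(t)+6\kappa W^2Q .
\]
If token $a$ moves from $i$ to $j$ in round $t+1$, then \eqref{eq:inv} implies
\[
\bigl(|\ts_j(t)-\ts_i(t)|-1\bigr)_+\le|\ty_a(t+1)-\ty_a(t)|+|\ts_j(t+1)-\ts_j(t)| .
\]
The square of the left side has conditional mean $J_i(t)$. On $\Omega$, the squares of the right sides sum to at most $4ZQ$. Hence $\E F'\lesssim\E Q+\xi$.
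\end{proof}

\begin{lemma}[Flattening]\label{lem:flat}
There is a window length $M\lesssim1/\gamma$ with the following property. For every $h$ there are a random time $t_*\le M$ and a random number $m\le\max_{t\le M}\sum_i\pi_i\ts_i(t)$ such that
\[
\Theta:=\sum_i\bigl(|\ts_i(t_*)-m|-1\bigr)_+^2
\qquad\text{satisfies}\qquad
\E\Theta\le\frac{\E Q+B}{100Z}+\xi .
\]
\end{lemma}

\begin{proof}
For an integer $A\ge1$, put $b=\lceil\sqrt{A/\gamma}\,\rceil$ and $M=W+Ab^2$. Divide $[W,M)$ into $Ab$ blocks of length $b$. Consider a block $[t,t+b)$, with contributions $F_0$ and $Q_0$ to $F$ and $Q$. Let $\bar f$ be the average of $f$ over the block, and let $m=\sum_i\pi_i\bar f_i$. Then
\[
\bar f_j-\bar f_i=\frac1b\sum_{t'=t}^{t+b-1}\bigl(f_j(t'+1)-f_i(t')\bigr)-\frac{f_j(t+b)-f_j(t)}b .
\]
At each time, $f$ differs from $\ts$ at no more than $B$ agents. Hence $\norm{f(t+b)-f(t)}^2\le2bQ_0+4B$, and the definition of $\gamma$ gives
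\[
\sum_i(\bar f_i-m)^2\le\frac\kappa\gamma\Bigl(\frac{F_0}b+\frac{2bQ_0+4B}{b^2}\Bigr).
\]
The block average of $\ts$ is within one of $\bar f$ in each coordinate, and its squared distance from $\ts(t)$ is at most $bQ_0$. Thus
\[
\sum_i\bigl(|\ts_i(t)-m|-1\bigr)_+^2\le2\sum_i(\bar f_i-m)^2+2bQ_0 .
\]
Averaging over the blocks shows that the best one has $\Theta\le8\kappa(F+Q+B)/A$. By Lemma~\ref{lem:smooth}, a sufficiently large $A\lesssim1$ proves the claim.
\end{proof}

\subsection{The last levels}

Let $t_0=\lceil4\gamma^{-1}\log(2/\pi_{\min})\rceil\lesssim1/\gamma$.

\begin{lemma}\label{lem:meet}
At the start of a window, let $\mathcal A$ be the set of tokens below $h$, and let $S$ be the set of agents that keep a piece above $h$. The expected number of cancellations at level $h$ in the next $t_0$ rounds is at least $|\mathcal A||S|/(4\kappa ZN)-\xi$.
\end{lemma}

\begin{proof}
Let $\hat P=(I+P)/2$. For $g$ of $\pi$-mean zero,
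\[
\norm{\hat Pg}_\pi^2\le\tfrac12\bigl(\norm g_\pi^2+\langle g,Pg\rangle_\pi\bigr)\le(1-\gamma/2)\norm g_\pi^2 .
\]
Hence $(\hat P^{t_0})_{ij}\ge\pi_j/2$. Draw an independent time $t$ from the binomial law with parameters $t_0$ and $1/2$. The expected number of tokens of $\mathcal A$ located in $S$ at time $t$ is at least $|\mathcal A||S|/(2\kappa N)$. On $\Omega$, each agent holds at most $Z$ of them.

For each agent of $S$ that holds such a token, select one. Either the agent's kept piece fell to at most $h$ before round $t$, or the token rose to at least $h$ before round $t$, or this agent has a cancellation in round $t$. By Lemma~\ref{lem:canc}, the number of these agents is at most twice the number of cancellations.
\end{proof}

The next lemma does not use $\Omega$ and does not involve $\kappa$.

\begin{lemma}\label{lem:last}
From any state with $2\le R\le5$, the range decreases within $C\thit\log(N/\varepsilon)$ rounds with probability at least $1-\varepsilon$.
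\end{lemma}

\begin{proof}
Take $1000$ consecutive intervals of length $C\thit\log(N/\varepsilon)$. With probability at least $1-\varepsilon$, every token visits every agent in each interval. Suppose that this happens, and that the initial extremes $h_-$ and $h_+$ are both present at the end.

A token of value $h_+$ had that value in the previous round, since the matching preserves order. An agent that newly keeps $h_+$ has just received a token of that value. Tracing backward, $h_+$ is held first by one fixed token and then by one fixed agent, where either period may be empty.

Similarly, an agent that keeps $h_-$ kept it in the previous round. A token can newly acquire $h_-$ only at an agent that was keeping it. So $h_-$ is held first by one fixed agent and then by one fixed token.

There are therefore more than $300$ intervals during which neither holder changes. The holders cannot be a token and an agent, since they would meet and violate \eqref{eq:inv}. If both are agents, every token changes value in each of these intervals. If both are tokens, every kept piece does. Either way there are more than $300N$ changes. Lemma~\ref{lem:diss} allows at most $4V(0)\le8N(R+1)^2\le288N$, a contradiction.
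\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each stage below fails with probability at most $e^{-2L}$, and there are $\lesssim1$ stages.

\emph{Step 1: mean square.} Apply Lemma~\ref{lem:flat} with $h=\min_iq_i$. Then $Q\le4V(0)$ and $B\le N$. On $\Omega$,
\[
V(M)\le V(t_*)\le2Z\sum_i\bigl(|s_i(t_*)-m|+1\bigr)^2\le4Z\Theta+16ZN .
\]
Hence $\E V(M)\le0.16\,V(0)+17ZN+\xi$. Since $V$ is nonincreasing, the mean of $V\mathbf 1\{V>50ZN\}$ halves in each window, up to the error $\xi$. After $CL$ windows we have $V\le50ZN$ except with probability $e^{-2L}$, and this bound persists.

\emph{Step 2: maximum.} We raise the truncation level, as in De Giorgi's iteration. Put $G=\lceil\sqrt{50\kappa Z}\,\rceil+3$. If $V\le50ZN$ and $h\ge\mu$, Cauchy--Schwarz gives $\sum_i\pi_i\ts_i\le h+G-2$. Thus $m\le h+G-2$ in Lemma~\ref{lem:flat}, and on $\Omega$
\[
\Phi_{h+G}(M)\le\Phi_{h+G}(t_*)\le2Z\Theta .
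\]
By \eqref{eq:Q} we have $Q+B\le8\Phi_h(0)$, so $\E\Phi_{h+G}(M)\le\Phi_h(0)/2+\xi$.

Start with $h=\lceil\mu\rceil$ and iterate for $CL$ windows. A nonzero potential is at least $1/4$. Except with probability $e^{-2L}$, all pieces are then at most $\mu+CGL$. Applying the same argument after reflection gives the lower bound. Thus $R\lesssim1$ after $\lesssim1/\gamma$ rounds.

\emph{Step 3: removing a level.} Suppose the current extremes satisfy $h_+-h_-\ge2$. Let $n_\pm(t)$ count the pieces of value $h_\pm$. Their decreases are exactly the cancellations at levels $h_+-1$ and $h_-+1$, respectively. Let $\nu(t)$ count the tokens of value $h_-$. Consider a window of $W+t_0$ rounds. On $\Omega$,
\begin{equation}\label{eq:release}
\nu(W)+n_-(0)-n_-(W)\ge\frac{n_-(0)}{2W}.
\end{equation}
Indeed, $\nu(t)+n_-(0)-n_-(t)$ is nondecreasing by Lemma~\ref{lem:canc}. This proves \eqref{eq:release} if $\nu(0)\ge n_-(0)/2$. Otherwise at least $n_-(0)/2$ agents keep $h_-$, and at least $n_-(0)/(2W)$ of them receive their first token in the same round $t\le W$. Each of these splits has a cancellation or produces a token of value $h_-$. This proves \eqref{eq:release}.

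Now suppose $h_+-h_-\ge3$, and apply Lemma~\ref{lem:meet} at time $W$.
\begin{itemize}
\item If at least $N/2$ tokens are at most $h_+-2$, use $h=h_+-1$. By \eqref{eq:inv}, $|S|\ge n_+(W)/(2Z)$.
\item Otherwise at least $N/2$ tokens are at least $h_-+2$. Use $h=h_-+1$. Then $|S|\ge N/(2Z)$ and $|\mathcal A|=\nu(W)$, and we combine the result with \eqref{eq:release}.
\end{itemize}
In each case one of the two counts loses an $L^{-C}$ fraction in expectation over the window, up to $\xi$, and the other does not increase. The same then holds for the product $n_+n_-$. After $\lesssim1$ windows the product is zero except with probability $e^{-2L}$, and the range has decreased. Repeating this $\lesssim1$ times proves (a). Part (b) follows from (a) and Lemma~\ref{lem:last}, each used with $\varepsilon/2$.

For (c), suppose $h_+-h_-=2$. Both counts now decrease by the same amount, and $|n_+-n_-|\ge2N\delta$. Let $k=\min\{n_+(0),n_-(0)\}$. If the counts fall by less than $k/(4W)$ in the first $W$ rounds, then $n_+(W)\ge n_+(0)/2$, and \eqref{eq:release} gives $\nu(W)\ge n_-(0)/(4W)$. Lemma~\ref{lem:meet} then gives an expected decrease of at least $L^{-C}n_+(0)n_-(0)/N\ge L^{-C}\delta k$, up to $\xi$. So the smaller count loses an $L^{-C}\delta$ fraction per window in expectation. Since $\delta\ge1/N$, the errors remain negligible, and this count vanishes after $\lesssim1/\delta$ windows except with probability $e^{-2L}$.
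\end{proof}

\subsection{Reversible networks}

For reversible routing, a different argument removes the dependence on $\kappa$.

\begin{theorem}[Reversible networks]\label{th:rev}
Suppose that $\pi_iP_{ij}=\pi_jP_{ji}$ and $P_{ii}>0$ for all $i,j$. Put $\omega=\max_i1/(\pi_iP_{ii})$. With probability at least $1-\varepsilon$,
\[
T_1\le C(\thit+\omega)\ell^2 .
\]
In particular, $T_1\le C\thit\ell^2$ for lazy routing on any connected undirected graph.
\end{theorem}

\begin{proof}
Regard the tokens and kept pieces as $2N$ slots, with vector of values $Y(t)$. A split can be carried out by unit transfers from larger to smaller pieces, followed by a permutation. Hence $Y(t)=S(t)Y(t-1)$, where $S(t)$ is doubly stochastic, is determined by time $t$, and only connects slots pooled at the same agent.

Given the run on a window $[0,M]$, let $J$ be a Markov chain on the slots that starts uniformly and moves from $b$ to $a$ in round $t$ with probability $S_{ab}(t)$. It is uniform at all times. Its backward transition from $a$ to $b$ therefore has probability $S_{ab}(t)$. So, given the run, $Y_{J(t)}(t)$ is a martingale in reversed time.

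Let $J'$ be a conditionally independent copy. Say that $J$ and $J'$ meet when they are at the same agent. Without conditioning on the run, they can be generated forward together with it. In each round a chain stays at its agent if it is in a kept slot, and makes a $P$-step if it is on a token. Before they meet, their steps are independent.

Following \cite{CTW}, put $g(i,j)=\E_iH_j-\E_\pi H_j$, so $|g|\le\thit$. This equals $-\mathcal Z_{ij}/\pi_j$, where $\mathcal Z$ is the fundamental matrix \cite[Chapter~2]{AF}, and so it is symmetric by reversibility. First-step analysis gives
\[
\sum_kP_{ik}g(k,j)=g(i,j)-1+\mathbf 1\{i=j\}/\pi_j .
\]
At positions $i\ne j$, a step by one chain changes $g$ by $-1$ in mean. Steps by both change it by $-2+P_{ij}/\pi_j$, and produce a meeting with probability at least $P_{ij}P_{jj}$. Thus
\[
g+\omega\mathbf 1\{\text{not yet met}\}+(\text{number of steps made})
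\]
is a supermartingale up to the meeting. From any state, the expected number of steps before meeting is at most $2\thit+\omega$. By Markov's inequality and restarting, $Ck(\thit+\omega)$ steps occur without a meeting with probability at most $2^{-k}$.

Take $M=\lceil C(\thit+\omega)\log(N/\varepsilon')\rceil$. Consider the event that $J'$ makes at least $M/4$ steps and never meets $J$. Outside a set of runs of probability $\varepsilon'$, its conditional probability is at most $1/(48N)$. Fix a run outside that set. Conditioning also on $J(M)$ raises this bound to at most $1/24$. Half of the slots are tokens, so $J'$ makes $M/2$ steps in mean, and at least $M/4$ with probability at least $1/3$.

Take independent copies $J^+$ and $J^-$ conditioned to end in a largest and a smallest slot. With probability at least $1/3-2/24=1/4$, both meet $J'$. Write
\[
R(M)=\bigl(Y_{J^+}-Y_{J'}\bigr)(M)+\bigl(Y_{J'}-Y_{J^-}\bigr)(M).
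\]
Run each difference backward, and stop it at its first meeting, or at time $0$ if there is none. The stopped sum is at most $2$ if both pairs meet, $R(0)+1$ if exactly one does, and $R(0)$ if neither does. For $R(0)\ge1$, optional stopping gives
\[
R(M)\le\tfrac34R(0)+\tfrac54 .
\]
After $C\log K$ such windows, with $\varepsilon'=\varepsilon/(CK)$, the range is at most $5$. Four applications of Lemma~\ref{lem:last} finish the proof. For lazy routing, $\omega\le2(\thit+1)$ by \eqref{eq:basic}.
\end{proof}

\section{Lower Bounds and Online Learning}\label{sec:lower}

\subsection{Lower bounds}

Each of the parameters $\thit$, $\gamma$ and $\kappa$ is needed in Theorem~\ref{th:main}.

\begin{proposition}\label{pr:lower}
\leavevmode
\begin{enumerate}
\item[(a)] On every network there is an input with $K=2$ such that $\Prob(T_1\ge\thit/2)\ge1/4$.
\item[(b)] For every reversible $P$ there is an input with $K\le C\kappa\sqrt N$ such that $\Prob(T_2\ge1/(4\kappa\gamma))\ge1/(3\kappa^2)$.
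\item[(c)] On the directed cycle without self-loops, $\thit=N-1$ and $1/\gamma=\Theta(N^2)$. For $N\ge4$, some input with $K\le CN^2$ has $T_2>N^2/10$.
\item[(d)] There are networks with $\gamma\ge1/4$ and $\kappa=2^{N-2}$, and inputs with $K=24$, such that $\Prob(T_2\ge\kappa/N)\ge1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $t=\lfloor\thit/2\rfloor$. Some $i\ne j$ satisfy $\Prob_i(H_j>t)\ge1/2$, since otherwise restarting would give $\thit<2t$. Take $q_i=-1$, $q_j=1$, and all other inputs zero. Range at most one requires all pieces to vanish, and $j$ keeps the value $1$ until a token of value $-1$ reaches it.

There are two negative pieces. As in Lemma~\ref{lem:last}, each stays at $i$ until it is on a token, and then follows that token until it is cancelled. They use distinct routing choices. Their paths are thus initial segments of two independent walks from $i$, one possibly delayed. With probability at least $1/4$, neither reaches $j$ by time $t$.

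(b) Take a nonzero $g$ with $Pg=(1-\gamma)g$. Let $g^0$ be $g$ minus its arithmetic mean, and scale so that $\norm{g^0}=1$. Since $g$ has $\pi$-mean zero, $\norm g^2\le\kappa$. Put $\lambda=20\kappa\sqrt N$ and $q_i=\lfloor\lambda g_i\rfloor$. Let
\[
\Gamma(t)=\sum_ag_{X_a(t)}\bigl(y_a(t)-\mu\bigr)+\sum_ig_i\bigl(s_i(t)-\mu\bigr).
\]
Then $\Gamma(0)\ge1.9\lambda$, and the vector of deviations of the pieces from $\mu$ always has norm at most $1.5\lambda$. By \eqref{eq:basic}, $\E\sum_ag_{X_a(t)}^2\le\kappa^2$.

Splitting preserves $\Gamma$, while a step of the tokens multiplies the first sum by $1-\gamma$ in mean. So $\E\Gamma$ falls by at most $1.5\kappa\gamma\lambda$ per round, and $\E\Gamma(t)\ge1.5\lambda$ for $t\le1/(4\kappa\gamma)$. On $\{T_2\le t\}$, the deviation vector has norm at most $2\sqrt{2N}$. Cauchy--Schwarz gives
\[
\E\Gamma(t)\le4\kappa\sqrt N+1.5\sqrt2\,\kappa\lambda\sqrt{\Prob(T_2>t)},
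\]
and the claim follows.

(c) Each agent receives exactly one token per round. Without rounding, it would average its value with that of its predecessor. Take $q_i=\lfloor N^2\cos(2\pi i/N)\rfloor$. For $t\le N^2/10$, the unrounded wave has amplitude $N^2\cos^t(\pi/N)\ge N^2/2$, and its range is at least its amplitude. Every piece is within $1+t/2$ of this wave. Hence $R(t)\ge0.4N^2-2>2$.

(d) Take $N\ge25$ and uniform routing on the edges $i\to i+1$ for $i<N$ and $i\to1$ for $i>1$. Then $\kappa=2^{N-2}$, and
\[
\operatorname{Var}_\pi(g)\le\sum_i\pi_i(g_i-g_1)^2\le4\mathcal E(g).
\]
Let $q_N=24$ and all other inputs be zero. Some piece is always zero, since the total is $48<2N$. The expected number of arrivals at $N$ by time $t$ is at most $1+Nt/\kappa$, where the first term counts paths that avoid agent $1$. For $t\le\kappa/N$, with probability at least $1/2$ there are at most three arrivals. Each arrival at most halves $s_N$, so $s_N(t)\ge3$.
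\end{proof}

Theorem~\ref{th:rev} and part (a) determine the worst-case termination time up to logarithms on every undirected graph with lazy routing. Theorem~\ref{th:main} does the same on digraphs with bounded $\kappa$ and $1/\gamma=O(\thit)$. For arbitrary families of digraphs, \eqref{eq:basic} shows that FTQC terminates in time polynomial in $N$ and $\log K$ if and only if $\thit$ is polynomial in $N$.

\subsection{Online optimization}

We return to the learning algorithm of \cite{BRJ}, with time now measured in communication rounds.

\begin{assumption}[Costs]\label{as:costs}
The cost $f_{i,t}:\mathbb R^n\to\mathbb R$ of agent $i$ in round $t$ is $\underline\lambda$-strongly convex and $\bar\lambda$-smooth. The minimizer $x_t^*$ of $\sum_if_{i,t}$ satisfies $\norm{x_{t+1}^*-x_t^*}\le\sigma$. Each gradient estimate has mean error at most $\tau$ in norm. Estimates of different agents at a common point differ by at most $G_0$ in each coordinate.
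\end{assumption}

The last condition holds, for example, for logistic losses with bounded features and a common regularizer.

The agents start from a common $x_0$. Iteration $k$ begins in round $t_k$, when each agent takes a gradient step on $f_{i,t_k}$ from $x_k$, with step size $\alpha\in(0,2/\bar\lambda)$. They run FTQC on all coordinates in parallel until every vote passes, and its output is $x_{k+1}$. Put $\zeta=\max\{|1-\alpha\underline\lambda|,|1-\alpha\bar\lambda|\}$ and $K=2+\alpha G_0/\Delta$.

\begin{proposition}[Tracking error]\label{pr:track}
Under Assumptions~\ref{as:net} and~\ref{as:costs},
\[
\limsup_{k\to\infty}\E\norm{x_k-x^*_{t_k}}
\le\frac{\sigma\bar T_\theta+(\theta+1)\Delta\sqrt n+\alpha\tau}{1-\zeta},
\]
where $\bar T_2=(\kappa\log(nKN))^C/\gamma+2D$ and $\bar T_1=\bar T_2+C\thit\log(nKN)$. For $\theta=1$, every network admits an instance with $n=2$ and $\zeta=\tau=0$ whose expected error is at least $\sigma\thit/8$ for all $k\ge1$.
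\end{proposition}

\begin{proof}
In every call, the quantized inputs have range at most $K$. Apply Theorem~\ref{th:main} with $\varepsilon/n$ to each coordinate and integrate the tail. This gives $\E(t_{k+1}-t_k)\le\bar T_\theta$.

As in \cite[Proposition~1]{BRJ}, $x_{k+1}$ is an exact gradient step on the average cost, plus an error of mean norm at most $(\theta+1)\Delta\sqrt n+\alpha\tau$. The exact step contracts the distance to $x^*_{t_k}$ by $\zeta$, and the minimizer moves by at most $\sigma(t_{k+1}-t_k)$. Summing the geometric series proves the upper bound.

For the lower bound, take $q$ from Proposition~\ref{pr:lower}(a), $\alpha=1$, and $f_{i,t}(x)=\frac12\norm{x-(\Delta q_i,\sigma t)}^2$. The first coordinate makes every call last at least $\thit/8$ rounds in mean. The second coordinate of $x_{k+1}$ is at most $\sigma t_k$, so its error is at least $\sigma(t_{k+1}-t_k)$.
\end{proof}

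On a regular expander, directed or not, with uniform routing and $D=O(\log N)$, the drift term is therefore $\Omega(\sigma N)$ in the worst case for $\theta=1$, and at most $\sigma\log^C(nKN)$ for $\theta=2$. The price is that the quantization term grows from $2\Delta\sqrt n$ to $3\Delta\sqrt n$.

\section{Conclusions and Future Directions}

We showed that FTQC has two time scales. Despite its biased rounding, it averages to within two quantization steps in spectral time on networks of bounded skewness. The final step can require a single piece to find a single agent, and this takes a hitting time. Raising the stopping threshold by one avoids that wait.

The exponent $C$ in Theorem~\ref{th:main} is large and has not been optimized, so the theorem describes scaling and does not give a practical round count. On digraphs where $1/\gamma$ is much larger than $\thit$, the bound is attained by the directed cycle, but we have not shown that it is tight for each network. The sharp dependence on $\kappa$ and the case of time-varying networks also remain open.

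\begin{thebibliography}{99}
\bibitem{BRJ} N.~Bastianello, A.~I. Rikos, and K.~H. Johansson, ``Online distributed learning with quantized finite-time coordination,'' arXiv:2307.06620, 2023.
\bibitem{RH} A.~I. Rikos and C.~N. Hadjicostis, ``Distributed average consensus under quantized communication via event-triggered mass splitting,'' arXiv:1907.10671, 2019.
\bibitem{RHJ} A.~I. Rikos, C.~N. Hadjicostis, and K.~H. Johansson, ``Fast quantized average consensus over static and dynamic directed graphs,'' arXiv:2103.05172, 2021.
\bibitem{Wu} R.~Wu, X.~Du, M.~Doostmohammadian, K.~H. Johansson, and A.~I. Rikos, ``Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version,'' arXiv:2604.16906, 2026.
\bibitem{Han} B.~Han, X.~Du, K.~H. Johansson, and A.~I. Rikos, ``Decentralized linearized consensus ADMM with efficient quantized communication,'' arXiv:2607.19074, 2026.
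\bibitem{KBS} A.~Kashyap, T.~Ba\c{s}ar, and R.~Srikant, ``Quantized consensus,'' \emph{Automatica}, vol.~43, 2007.
\bibitem{ZM} M.~Zhu and S.~Mart\'inez, ``On the convergence time of asynchronous distributed quantized averaging algorithms,'' arXiv:1002.2246, 2010.
\bibitem{EB} S.~R. Etesami and T.~Ba\c{s}ar, ``Convergence time for unbiased quantized consensus over static and dynamic networks,'' \emph{IEEE Trans. Automatic Control}, vol.~61, 2016.
\bibitem{CTW} D.~Coppersmith, P.~Tetali, and P.~Winkler, ``Collisions among random walks on a graph,'' \emph{SIAM J. Discrete Math.}, vol.~6, 1993.
\bibitem{RSW} Y.~Rabani, A.~Sinclair, and R.~Wanka, ``Local divergence of Markov chains and the analysis of iterative load-balancing schemes,'' in \emph{Proc. FOCS}, 1998.
\bibitem{SS} T.~Sauerwald and H.~Sun, ``Tight bounds for randomized load balancing on arbitrary network topologies,'' in \emph{Proc. FOCS}, 2012; arXiv:1201.2715.
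\bibitem{B+} P.~Berenbrink, R.~Els\"asser, T.~Friedetzky, H.~Hosseinpour, D.~Kaaser, P.~Kling, and T.~Sauerwald, ``(Almost) perfect discrete iterative load balancing,'' arXiv:2510.15473, 2025.
\bibitem{AF} D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, monograph, 2002.
\end{thebibliography}

\end{document}
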